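# A Short Proof of 1-Cycle Uniqueness in Impulsive Goodwin's Oscillators with Monotone Modulation up to Order Ten

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impulsive Goodwin's oscillator (IGO) is a chain of $m$ stable first-order blocks under pulse-modulated feedback. Assume that its modulation functions are continuous and lie between positive constants. Proskurnikov, Runvik and Medvedev showed that the IGO then has a positive 1-cycle, i.e. a periodic solution with one impulse in the least period. They also showed that this cycle is unique if the frequency modulation function is non-decreasing, the amplitude modulation function is non-increasing, and either $m\le 10$ or the impulses are sufficiently sparse. Their uniqueness proof uses divided differences and numerically computed roots of five polynomials of degree up to 54. A short proof of the same theorems is given here that needs no computer. It reduces all orders $m\le10$ to one scalar inequality, which follows from two elementary estimates. The same lemmas show that uniqueness can fail for every $m\ge 11$, and they give a corrected form of a slope condition for uniqueness stated in those authors' preprint.

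## 1. Introduction

Many regulatory systems act through short pulses whose timing and size depend on a slowly varying measured quantity. The impulsive Goodwin's oscillator (IGO) describes this mechanism by replacing the static feedback of Goodwin's model [4] with a pulse modulator. It was developed for testosterone regulation [2] and is now also used in the design of drug dosing [5,6]. Its simplest stationary regime is the 1-cycle, in which equal impulses are fired at equal intervals.

For a continuous part of order three and monotone modulation, existence and uniqueness of the 1-cycle were proved in [2]. Proskurnikov, Runvik and Medvedev [7] extended existence to every order $m$ and uniqueness to $m\le10$, and they found an example with several 1-cycles for $m=11$. Their argument uses the Opitz formula and divided differences to reduce uniqueness to the positivity of certain functions $\Psi_k$, $k\le 9$. For each $k=5,\dots,9$, positivity is then checked by computing the real roots of a polynomial in Matlab. Later work, such as [5], quotes the result, and we know of no other proof.

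This paper gives a proof that can be checked by hand. It has three steps.

First, the impulse response of the chain is an average of the functions $t^{m-1}e^{-at}$. This gives existence at once and reduces uniqueness to the sign of $\Psi_{m-1}$.

Second, $\Psi_k$ is the tail integral of $\Psi_{k+1}$, so only $\Psi_9$ has to be examined.

Third, $\Psi_9$ is positive on $(0,6]$ because one term dominates its partial fraction expansion. It is positive on $[6,\infty)$ because the second term of its exponential series outweighs the first.

Sections 2 and 3 introduce the model and the problem. Section 4 states the results and compares the proof with that of [7]. The proofs are in Section 5. Section 6 treats non-uniqueness for $m\ge11$, with one short calculation left to Appendix A. The proofs of Theorems 1–3 do not depend on these last two parts.

## Notation

The symbol $\triangleq$ introduces a definition, $\mathbb R_+\triangleq[0,\infty)$, and $\imath$ is the imaginary unit. A vector is positive if all its entries are positive. For $s>1$, $\zeta(s)\triangleq\sum_{l\ge1}l^{-s}$. Theorem and appendix numbers quoted from [7] refer to its arXiv version of February 2023.

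## 2. The impulsive Goodwin's oscillator

Let $m\ge1$ and $a_1,\dots,a_m,g_1,\dots,g_{m-1}>0$. Between impulses, the state $x\in\mathbb R^m$ and the output $y$ obey

$$
\dot x=Ax,\quad y=Cx,\qquad
A=\begin{bmatrix}-a_1&&&\\ g_1&-a_2&&\\ &\ddots&\ddots&\\ &&g_{m-1}&-a_m\end{bmatrix},
\tag{1}
$$

where $C=[0\ \cdots\ 0\ 1]$. With $B=[1\ 0\ \cdots\ 0]^\top$, the impulses are given by

$$
x(t_n^+)=x(t_n^-)+F(y(t_n^-))B,\qquad t_{n+1}=t_n+\Phi(y(t_n^-)).
\tag{2}
$$

Throughout the paper, the frequency modulation function $\Phi$ and the amplitude modulation function $F$ are continuous and satisfy

$$
0<\Phi_1\le\Phi(y)\le\Phi_2,\qquad 0<F_1\le F(y)\le F_2\qquad\forall y\ge0
\tag{3}
$$

for some constants $\Phi_1,\Phi_2,F_1,F_2$. System (1)–(3) is called IGO($m$). We write

$$
\bar g\triangleq g_1\cdots g_{m-1},\qquad a_-\triangleq\min_i a_i,\qquad a_+\triangleq\max_i a_i,
$$

with $\bar g=1$ for $m=1$.

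## 3. Problem formulation: 1-cycle

A *1-cycle* is a periodic solution in $\mathbb R_+^m$ with exactly one jump in its least period. Solutions that differ by a time shift are identified. By (1) and (2), $x(t_{n+1}^-)=Q(x(t_n^-))$, where

$$
Q(x)\triangleq e^{\Phi(Cx)A}\bigl(x+F(Cx)B\bigr).
$$

The 1-cycles therefore correspond one-to-one to the fixed points of $Q$ in $\mathbb R^m_+$. The two questions posed in [7] are the following.

**Problem A.** *Does $Q$ have a fixed point in $\mathbb R_+^m$?*

**Problem B.** *When is there only one such point?*

## 4. Main Results

### Problem A: Existence of 1-cycles in IGO($m$)

The eigenvalues of $A$ are the numbers $-a_i$, so $e^{-\xi A}-I$ is invertible for $\xi>0$. Put

$$
r(\xi)\triangleq C(e^{-\xi A}-I)^{-1}B.
$$

The *equation of periods* [2] is

$$
y=R(y)\triangleq F(y)\,r(\Phi(y)),\qquad y\in\mathbb R_+.
\tag{4}
$$

**Theorem 1** ([7, Theorem 1]). *For every IGO($m$), the following statements hold.*

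1. *The function $R$ lies between two positive constants on $\mathbb R_+$.*
2. *Equation (4) has a solution, and all its solutions are positive.*
3. *The map $y\mapsto F(y)(e^{-\Phi(y)A}-I)^{-1}B$ is a bijection from the solutions of (4) onto the fixed points of $Q$ in $\mathbb R_+^m$. All these fixed points are positive.*

*In particular, IGO($m$) has a positive 1-cycle.*

### Problem B: Uniqueness of 1-cycles in IGO($m$)

The next statement is the main theorem.

**Theorem 2** ([7, Theorem 2]). *Consider an IGO($m$) with $\Phi$ non-decreasing and $F$ non-increasing. Suppose that*

$$
m\le10\qquad\text{or}\qquad \Phi_1\ge\frac{m-1}{a_-}.
\tag{5}
$$

*Then $R$ is non-increasing on $\mathbb R_+$, equation (4) has exactly one solution, and the 1-cycle is unique.*

When (5) fails, uniqueness can be secured by a bound on the slope of $\Phi$.

**Theorem 3** (corrected form of [7, Theorem 3]). *Consider an IGO($m$), $m\ge2$, with $\Phi$ non-decreasing, $F$ non-increasing, and both absolutely continuous. Suppose that, for almost all $y>0$,*

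$$
\Phi(y)^{m-2}\,\Phi'(y)\le\frac{C_m}{\bar g\,F(0)},\qquad C_m\triangleq\frac{(2\pi)^m}{2(m-1)\zeta(m)}.
\tag{6}
$$

*Then $y-R(y)$ is strictly increasing on $\mathbb R_+$, and the 1-cycle is unique.*

### Discussion

Several ingredients below are known. The series (7), the functions $\Psi_k$, their expansion (13), and the bound on its numerators all appear in [7]. Sums of shifted impulse responses are also used in [5] for $m=3$. Lemma 4 is a form of the Hermite–Genocchi formula for the exponential function (see [3]). Passing a sign to lower derivatives by integration is standard for multiply monotone functions [8]. All of these are derived here, and the only formula quoted without proof is the partial fraction expansion of $1/\sin^2$.

The main simplification is in the positivity of $\Psi_k$. For $k=9$, the analytic bounds of [7, Appendix B] cover arguments below about $4.7$ and above $9$. The gap is closed there with a polynomial of degree 54, and four more polynomials are used for $k=5,\dots,8$. Here the argument is retained in the denominators of (13), and one more term of the exponential series is kept. The two ranges then meet, and no other value of $k$ needs an estimate. Lemma 4 replaces the graph-theoretic lemmas, the Opitz formula and the mean value theorem for divided differences.

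Theorems 1 and 2 are proved at full strength. Theorem 3 differs from the preprint statement, which lacks the factor $\Phi(y)^{m-2}$ in (6). Without this factor the statement is false (Remark 9). The preprint statement also interchanges the monotonicity assumptions on $\Phi$ and $F$, although its proof uses them as above. We have not compared these points with the journal version.

## 5. Proofs and Auxiliary Results

### 5.1 The impulse response and proof of Theorem 1

Let $h_i(t)$ be the $i$th entry of $e^{tA}B$.

**Lemma 4.** *For each $i=1,\dots,m$, there is a probability measure $\mu_i$ on $[a_-,a_+]$ such that*

$$
h_i(t)=g_1\cdots g_{i-1}\,\frac{t^{i-1}}{(i-1)!}\int e^{-at}\,\mu_i(da),\qquad t>0.
$$

*In particular, $e^{tA}B$ is positive for $t>0$.*

**Proof.** Since $h_1(t)=e^{-a_1t}$, take $\mu_1$ to be the unit mass at $a_1$. Suppose that the formula holds for some $i<m$. Variation of constants and the substitution $s=ut$ give

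$$
\begin{aligned}
h_{i+1}(t)&=g_i\int_0^te^{-a_{i+1}(t-s)}h_i(s)\,ds\\
&=g_1\cdots g_i\,\frac{t^i}{i!}\int_0^1\!\!\int e^{-(ua+(1-u)a_{i+1})t}\,\mu_i(da)\;iu^{i-1}du .
\end{aligned}
$$

Take $\mu_{i+1}$ to be the image of the probability measure $\mu_i(da)\,iu^{i-1}du$ under the map $(a,u)\mapsto ua+(1-u)a_{i+1}\in[a_-,a_+]$. $\square$

#### Proof of Theorem 1

For $\xi>0$, the spectral radius of $e^{\xi A}$ is less than one. Hence

$$
(e^{-\xi A}-I)^{-1}B=\sum_{j\ge1}e^{j\xi A}B,
\tag{7}
$$

and this vector is positive by Lemma 4. Thus $r$ is positive and continuous on $[\Phi_1,\Phi_2]$, and (3) gives statement 1.

The continuous function $y-R(y)$ is then negative at $y=0$ and positive for large $y$. This gives statement 2.

The equation $Q(x)=x$ is equivalent to $x=F(y)(e^{-\Phi(y)A}-I)^{-1}B$ with $y=Cx$. Multiplication by $C$ gives (4). Conversely, if $y$ solves (4), this formula defines a positive vector $x$ with $Cx=y$, which is therefore a fixed point. This proves statement 3.

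By (7), the state of the corresponding 1-cycle at time $\tau\in(0,\Phi(y))$ after an impulse is $F(y)\sum_{j\ge0}e^{(\tau+j\Phi(y))A}B$, which is positive. $\square$

### 5.2 Lemmas and proofs of Theorems 2 and 3

For integers $k\ge0$ and real $v>0$, define

$$
\Psi_k(v)\triangleq\sum_{j\ge1}j^k(jv-k)e^{-jv}.
\tag{8}
$$

Termwise differentiation gives $\Psi_k'=-\Psi_{k+1}$. Since $\Psi_k(v)\to0$ as $v\to\infty$, it follows that

$$
\Psi_k(v)=\int_v^\infty\Psi_{k+1}(w)\,dw.
\tag{9}
$$

**Lemma 5.** *For $\xi>0$,*

$$
r'(\xi)=-\frac{\bar g\,\xi^{m-2}}{(m-1)!}\int\Psi_{m-1}(a\xi)\,\mu_m(da).
\tag{10}
$$

**Proof.** Put $k=m-1$. By (7) and Lemma 4,

$$
r(\xi)=\frac{\bar g}{k!}\int\sum_{j\ge1}(j\xi)^ke^{-ja\xi}\,\mu_m(da).
\tag{11}
$$

The $\xi$-derivative of the $j$th term is $-\xi^{k-1}j^k(ja\xi-k)e^{-ja\xi}$. These derivatives decay exponentially in $j$, uniformly for $a\in[a_-,a_+]$ and $\xi$ in a compact subset of $(0,\infty)$. So (11) may be differentiated under the sum and the integral. $\square$

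**Lemma 6.** *For $k\ge1$ and $v>0$,*

$$
\frac{\Psi_k(v)}{k!}\ge\frac1{v^{k+1}}-\sum_{l\ge1}\frac{2k}{(v^2+4\pi^2l^2)^{(k+1)/2}}.
\tag{12}
$$

**Proof.** The classical expansion $\pi^2/\sin^2\pi z=\sum_{l\in\mathbb Z}(z+l)^{-2}$ converges locally uniformly on $\mathbb C\setminus\mathbb Z$ [1, Chapter 5]. At $z=v/(2\pi\imath)$ it gives

$$
\Psi_0(v)=\frac{v}{4\sinh^2(v/2)}=\sum_{l\in\mathbb Z}\frac{v}{(v+2\pi\imath l)^2}.
$$

Differentiate this termwise $k$ times, using $\Psi_k'=-\Psi_{k+1}$ and

$$
-\frac{d}{dv}\,\frac{v-kc}{(v+c)^{k+2}}=(k+1)\,\frac{v-(k+1)c}{(v+c)^{k+3}}.
$$

The result is

$$
\frac{\Psi_k(v)}{k!}=\sum_{l\in\mathbb Z}\frac{v-2\pi\imath kl}{(v+2\pi\imath l)^{k+2}}.
\tag{13}
$$

The term with $l=0$ equals $v^{-k-1}$. In the other terms, use $|v-2\pi\imath kl|\le k\,|v+2\pi\imath l|$. $\square$

**Lemma 7.** *If $0\le k\le9$, then $\Psi_k(v)>0$ for all $v>0$.*

**Proof.** By (9), it suffices to treat $k=9$.

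*Case $0<v\le6$.* Since $v<2\pi$, one has $v^2+4\pi^2l^2\ge v^2(1+l^2)\ge2lv^2$. Then (12) gives

$$
\frac{v^{10}\,\Psi_9(v)}{9!}\ge1-\sum_{l\ge1}\frac{18}{(2l)^5}=1-\frac9{16}\zeta(5)>0,
$$

because $\zeta(5)<1+\int_1^\infty t^{-5}dt=5/4$.

*Case $v\ge6$.* The terms of (8) with $j\ge2$ are positive. Keeping only $j=1,2$ gives

$$
\Psi_9(v)>(2v-9)e^{-2v}\bigl(2^9-f(v)\bigr),\qquad f(v)\triangleq\frac{(9-v)e^v}{2v-9}.
$$

Since

$$
f'(v)=-\frac{(v-6)(2v-15)}{(2v-9)^2}\,e^v,
$$

the maximum of $f$ on $[6,\infty)$ is $f(15/2)=e^{15/2}/4$. This is less than $2^9$, because $11\ln2>11\cdot0.69>15/2$. $\square$

#### Proof of Theorem 2

Let $\xi\ge\Phi_1$ and $a\in[a_-,a_+]$. If $m\le10$, then $\Psi_{m-1}(a\xi)>0$ by Lemma 7. If $\Phi_1\ge(m-1)/a_-$, then $a\xi\ge m-1$. In that case all terms of the series (8) for $\Psi_{m-1}(a\xi)$ are nonnegative, and those with $j\ge2$ are positive.

In both cases, (10) gives $r'<0$ on $[\Phi_1,\infty)$. Hence $R=F\cdot(r\circ\Phi)$ is a product of two positive non-increasing functions, and so it is non-increasing. The function $y-R(y)$ is therefore strictly increasing. By Theorem 1, it has exactly one zero, and there is exactly one 1-cycle. $\square$

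#### Proof of Theorem 3

In (12) with $k=m-1$, drop the first term and replace $v$ by $0$ in the sum. This gives $\Psi_{m-1}(v)/(m-1)!>-1/C_m$. By (10),

$$
r'(\xi)<\bar g\,\xi^{m-2}/C_m\qquad\forall\xi>0.
$$

Since $r$ is continuously differentiable, $R$ is absolutely continuous on bounded intervals. Almost everywhere,

$$
R'=F'\,r(\Phi)+F\,r'(\Phi)\,\Phi'.
$$

The first summand is nonpositive. The second vanishes where $\Phi'=0$. Where $\Phi'>0$, it is less than $F(0)\,\bar g\,\Phi^{m-2}\Phi'/C_m\le1$, by (6). Thus $R'<1$ almost everywhere, and $y-R(y)$ is strictly increasing. Theorem 1 completes the proof. $\square$

## 6. An example of the IGO with multiple 1-cycles

In [7], a negative value of $\Psi_{m-1}$ is used to construct three 1-cycles, and such a value is found numerically for $m=11$. The following variant covers all higher orders.

**Proposition 8.** *For every $m\ge11$, there is an IGO($m$) with $F\equiv1$ and a non-decreasing Lipschitz function $\Phi$ that has a continuum of 1-cycles.*

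**Proof.** Appendix A shows that $\Psi_{10}$ takes a negative value. If $\Psi_{m-1}$ were nonnegative on $(0,\infty)$, then (9) would make $\Psi_{10}$ nonnegative too. Hence $\Psi_{m-1}(v)<0$ for some $v>0$.

Take all $a_i$ and $g_i$ equal to $1$. Then $\mu_m$ is the unit mass at $1$, and (10) gives $r'(v)>0$. Choose $0<\Phi_1<v<\Phi_2$ so that $r'>0$ on $[\Phi_1,\Phi_2]$.

On $J\triangleq[r(\Phi_1),r(\Phi_2)]$, let $\Phi$ be the inverse of $r|_{[\Phi_1,\Phi_2]}$. Extend it by $\Phi_1$ to the left of $J$ and by $\Phi_2$ to the right. This function is non-decreasing and Lipschitz. With $F\equiv1$, every $y\in J$ solves (4), and Theorem 1 applies. $\square$

**Remark 9.** In this example, replace $A$ by $A/c$ and $\Phi$ by $c\Phi$, where $c>0$. The map $Q$ and its fixed points do not change, whereas $\bar gF(0)\Phi'$ is multiplied by $c^{2-m}$. For large $c$, the bound $\Phi'\le C_m/(\bar gF(0))$ therefore holds almost everywhere, although the 1-cycle is not unique. So the factor $\Phi^{m-2}$ cannot be omitted from (6). With this factor, (6) is invariant under the rescaling.

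## 7. Conclusions

For continuous modulation functions lying between positive constants, the IGO has a positive 1-cycle at every order. With $\Phi$ non-decreasing and $F$ non-increasing, its uniqueness for $m\le10$ follows from an averaging formula for the impulse response and the single inequality $\Psi_9>0$. Two elementary estimates prove this inequality. For every $m\ge11$, uniqueness can fail. Under the same monotonicity assumptions it is restored by sparse impulses as in (5) or, for absolutely continuous modulation, by the slope bound (6).

## Appendix A. A negative value of $\Psi_{10}$

Take $v=\ln6000=\ln6+3\ln10<1.7918+3\cdot2.3026<8.7$. By (8),

$$
\begin{aligned}
6000\,\Psi_{10}(v)&<-1.3+\frac{2^{10}\cdot7.4}{6000}+\frac{3^{10}\cdot16.1}{6000^2}+\sum_{j\ge4}\frac{9j^{11}}{6000^{\,j-1}}\\
&<-1.3+1.263+0.027+0.001<0.
\end{aligned}
$$

The bound on the last sum holds because its first term is less than $2\cdot10^{-4}$ and the ratio of consecutive terms is at most $(5/4)^{11}/6000<1/2$.
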